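# The Critical Headstart of the Generalized Shiryaev–Roberts Procedure Under the Minimax Brownian Motion Setup

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the detection delay of the Generalized Shiryaev–Roberts (GSR) procedure depends on the time at which a standard Brownian motion acquires a known drift $\mu$. The exact pre-change distribution of the GSR stopping time has an exceptional term, present only when the threshold is at least $\tilde A/\mu^2$, where $\tilde A\approx10.240465$. We show that this number, read as a *headstart*, marks a sharp transition. A fixed headstart is at least $\tilde A/\mu^2$ if and only if (a) for every threshold, the conditional delay grows with the change-point in the increasing convex order, and also if and only if (b) the procedure is third-order asymptotically minimax in Pollak's sense. For smaller headstarts we locate the worst change-point in the large-threshold limit, and disprove a conjecture of Banerjee and Moustakides. We also prove that replacing any random headstart by its mean keeps the average run length to false alarm and reduces the delay at every finite change-point. In particular, a GSR procedure uniformly outperforms Pollak's randomized procedure at every false alarm level.

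## 1. Introduction

In sequential change-point detection, a process is watched in real time and an alarm is to be raised soon after its law changes, but rarely before. See, e.g., Tartakovsky et al. (2014). We work with the minimax Brownian motion model
$$
dX_t=\mu\mathbb 1_{\{t>\nu\}}\,dt+dB_t,\qquad X_0=0,
$$
where $B$ is standard Brownian motion, $\mu\ne0$ is known, and the change-point $\nu\in[0,\infty]$ is unknown and nonrandom. The corresponding law and expectation are $\mathbb P_\nu$ and $\mathbb E_\nu$.

The GSR procedure of Moustakides et al. (2011) adds a headstart $r\ge0$ to the procedure of Shiryaev (1963) and Roberts (1966). With $\Lambda_t\triangleq\exp\{\mu X_t-\mu^2t/2\}$ and a threshold $A>r$, its statistic and stopping time are
$$
R^r_t\triangleq r\Lambda_t+\int_0^t\frac{\Lambda_t}{\Lambda_s}\,ds,\qquad \mathcal S_A^r\triangleq\inf\{t\ge0:R_t^r\ge A\}.\tag{1.1}
$$
Its Average Run Length (ARL) to false alarm is $\mathbb E_\infty[\mathcal S_A^r]=A-r$.

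For a stopping time $T$ and $a\ge0$, put
$$
\mathrm{ADD}^a_\nu(T)\triangleq\mathbb E_\nu\big[(T-\nu-a)^+\,\big|\,T>\nu\big].
$$
The Average Detection Delay is $\mathrm{ADD}_\nu\triangleq\mathrm{ADD}^0_\nu$. We write $\mathrm{ADD}^a_\infty$ for the limit as $\nu\to\infty$, and $\mathrm{SADD}\triangleq\sup_\nu\mathrm{ADD}_\nu$. Comparing two delays through $\mathrm{ADD}^a$ for all $a$ is the same as comparing them under all increasing convex costs. This is the *increasing convex order* (Shaked and Shanthikumar, 2007).

Pollak's (1985) minimax risk is $V(\gamma)\triangleq\inf\mathrm{SADD}(T)$, taken over all possibly randomized $T$ with $\mathbb E_\infty[T]=\gamma$. A family of procedures is *third-order minimax* if its SADD is $V(\gamma)+o(1)$ as $\gamma\to\infty$.

Polunchenko (2016) found the distribution of $\mathcal S^r_A$ for $\nu=\infty$ and for $\nu=0$. The pre-change series has one term unlike the others. It is indexed by a root $\alpha\in[0,1]$ of the Whittaker function equation
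$$
W_{1,\alpha/2}\big(2/(\mu^2A)\big)=0,\tag{1.2}
$$
and this root need not exist. It exists exactly when $\mu^2A\ge\tilde A$, where $W_{1,0}(2/\tilde A)=0$ and $\tilde A\approx10.240465$ (Li and Polunchenko, 2020, Remark 3.2).

We ask whether this switch in the spectrum has a statistical meaning. It does, once it is applied to the headstart instead of the threshold. We prove that the following are equivalent for a fixed $r\ge0$:

1. $\mu^2r\ge\tilde A$, i.e., (1.2) with $r$ in place of $A$ has a root in $[0,1]$.
2. For every $A>r$, the conditional delay of $\mathcal S_A^r$ increases with $\nu$ in the increasing convex order.
3. For every $A>r$, $\mathrm{SADD}(\mathcal S_A^r)=\mathrm{ADD}_\infty(\mathcal S^r_A)$.
4. The family $\mathcal S^r_{\gamma+r}$ is third-order minimax.

The closest earlier work is in discrete time. For a fixed threshold, Moustakides et al. (2011) computed numerically the smallest headstart for which $\mathrm{SADD}=\mathrm{ADD}_\infty$, and the smallest for which $\mathrm{ADD}_\nu$ increases. They also observed that a good headstart uniformly outperforms the Shiryaev–Roberts–Pollak (SRP) procedure, whose headstart is drawn from the quasi-stationary distribution. Polunchenko and Tartakovsky (2010) proved that the SRP procedure is beaten in an exponential model with a small ARL. Tartakovsky et al. (2012, Theorem 3.4) proved third-order minimaxity *assuming* that the headstart gives $\mathrm{SADD}=\mathrm{ADD}_\infty$, and supported that assumption numerically. More recently, Tajer (2026) characterized the discrete-time minimax risk variationally, and showed that the GSR class need not attain it.

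For Brownian motion, Polunchenko (2017) proved that the SRP procedure is within $O(\gamma^{-1/2})$ of $V(\gamma)$. Third-order minimaxity with a deterministic headstart was left open by Banerjee and Moustakides (2017, Section 4) and by Li and Polunchenko (2020, Section 4). The former conjectured that it holds for $r\approx4.5996/\mu^2$, the headstart that asymptotically equalizes $\mathrm{ADD}_0$ and $\mathrm{ADD}_\infty$. By the equivalence above, this is false. At $r=\tilde A/\mu^2$, however, we obtain a nonasymptotic bound of order $1/\gamma$ on the excess risk.

Section 2 collects the spectral facts we need. Section 3 proves the equivalence of statements 1–3. Section 4 treats smaller headstarts, statement 4, and random headstarts. Section 5 concludes.

## 2. Preliminaries

Replacing $R_t$ by $(\mu^2/2)R_{2t/\mu^2}$ reduces the problem to the case $\mu^2=2$, **which we assume from now on**. To recover general $\mu$, multiply all headstarts, thresholds, times and delays by $2/\mu^2$.

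Let $\theta=0$ denote the pre-change regime and $\theta=1$ the post-change regime. The statistic is a diffusion with an entrance boundary at zero and generator
$$
\mathcal D_\theta=x^2\partial_x^2+(1+2\theta x)\partial_x.
$$
The two regimes are linked by differentiation:
$$
(\mathcal D_0f)'=\mathcal D_1f'.\tag{2.1}
$$
The stationary pre-change density is $\mathfrak m(x)\triangleq x^{-2}e^{-1/x}$ (Pollak and Siegmund, 1985). If $f$ and $\mathcal D_\theta f$ are bounded near zero, then
$$
x^{2\theta}e^{-1/x}f'(x)=\int_0^xy^{2\theta}\mathfrak m(y)\,\mathcal D_\theta f(y)\,dy.\tag{2.2}
$$
Indeed, the two sides have the same derivative, and a nonzero constant difference would make $f$ unbounded.

**The spectrum.** For $\lambda>0$ and $\xi=\sqrt{1-4\lambda}$, let
$$
\psi_\lambda(x)\triangleq xe^{1/(2x)}W_{1,\xi/2}(1/x),\qquad\chi_\lambda(x)\triangleq e^{1/(2x)}W_{0,\xi/2}(1/x).
$$
These solve $\mathcal D_0\psi_\lambda=-\lambda\psi_\lambda$ and $\mathcal D_1\chi_\lambda=-\lambda\chi_\lambda$. Both equal $1$ at zero, both are analytic in $\lambda$, and $\psi_\lambda'=-\lambda\chi_\lambda$.

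We use the following facts from Linetsky (2004), Polunchenko (2016), and Li and Polunchenko (2020, Section 3). The equation $\psi_\lambda(A)=0$ has simple roots $0<\lambda_1(A)<\lambda_2(A)<\cdots$, and $\psi_{\lambda_n}$ has $n-1$ zeros in $(0,A)$. For bounded $f$ and $t>0$,
$$
P_tf(x)\triangleq\mathbb E_\infty[f(R^x_t);\,\mathcal S_A^x>t]=\sum_{n\ge1}e^{-\lambda_nt}\frac{\langle f,\psi_{\lambda_n}\rangle}{\|\psi_{\lambda_n}\|^2}\,\psi_{\lambda_n}(x),\tag{2.3}
$$
with the inner product of $L^2((0,A),\mathfrak m\,dx)$. The quasi-stationary distribution $Q_A$ has density proportional to $\psi_{\lambda_1}\mathfrak m$ on $[0,A]$. The function $\lambda_1(\cdot)$ decreases strictly from $\infty$ to $0$. Its inverse $\zeta(\lambda)$ is the first zero of $\psi_\lambda$. We write
$$
\rho(A)\triangleq\zeta(\lambda_2(A))
$$
for the node of the second eigenfunction.

Green's identity reads
$$
e^{-1/x}\big(\psi_{\lambda'}'\psi_\lambda-\psi_\lambda'\psi_{\lambda'}\big)(x)=-(\lambda'-\lambda)\int_0^x\mathfrak m\,\psi_\lambda\psi_{\lambda'}\,dy.\tag{2.4}
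$$
For $\lambda<\lambda'$, it shows that $\psi_{\lambda'}/\psi_\lambda$ decreases on $[0,\zeta(\lambda')]$. Hence $Q_A$ increases stochastically with $A$. It also shows that $\psi_{\lambda_2}/\psi_{\lambda_1}$ decreases strictly on $[0,A)$, because the integrand then changes sign once and the integral vanishes at $A$.

Finally, $y=x^{-1/2}e^{-1/(2x)}\psi_\lambda$, as a function of $s=\log x$, solves
$$
y_{ss}+\Big(\lambda-\frac14+\frac1x-\frac1{4x^2}\Big)y=0.\tag{2.5}
$$

**The critical eigenfunction.** For $i,j>0$, let
$$
h_{i,j}(x)\triangleq\frac1{\Gamma(j)}\int_0^\infty\frac{e^{-s}s^{j-1}}{(1+xs)^{i}}\,ds=x^{-j}U(j,1+j-i,1/x),
$$
where $U$ is the Tricomi function. It solves $x^2h''+(1+(i+j+1)x)h'+ijh=0$. Substituting $y=xs$ gives
$$
\eta_{i,j}(x)\triangleq-\frac{xh_{i,j}'(x)}{h_{i,j}(x)}=i\,\mathbb E\frac{Y}{1+Y},\tag{2.6}
$$
where $Y$ has density proportional to $y^{j-1}(1+y)^{-i}e^{-y/x}$. These densities increase with $x$ in the likelihood ratio order. So $\eta_{i,j}$ is strictly increasing and lies in $(0,i)$. Also, $\eta_{1,2}(x)\to1$ as $x\to\infty$.

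Write $\psi\triangleq\psi_{1/4}$ and $\chi\triangleq\chi_{1/4}$. Since $W_{0,0}(z)=e^{-z/2}z^{1/2}U(\frac12,1,z)$, we have $\chi=h_{1/2,1/2}$. Thus $\chi$ is positive, strictly decreasing, at most $1$, and not integrable. It follows that $\psi$ is strictly decreasing and strictly convex, with a single zero
$$
\tilde r\triangleq\zeta(1/4)=\tilde A/2\approx5.12023.
$$

Next, let
$$
g(x)\triangleq e^{1/x}\mathrm E_1(1/x)=\int_0^\infty e^{-s}\log(1+xs)\,ds,
$$
where $\mathrm E_1$ is the exponential integral. Then $g'=h_{1,2}$, $0<xg'(x)<1$, $\mathcal D_1g=1$, and $\int_0^\infty g\,\mathfrak m\,dx=1$. The density in (2.6) for $(i,j)=(1,2)$, divided by that for $(\frac12,\frac12)$, is proportional to the increasing function $y^{3/2}(1+y)^{-1/2}$. Hence $\eta_{1,2}>\eta_{1/2,1/2}$, and so
$$
g'/\chi\ \text{ is strictly decreasing on }[0,\infty).\tag{2.7}
$$

**The delay.** Let $F_a(x)\triangleq\mathbb E_0[(\mathcal S_A^x-a)^+]$. By the Markov property,
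$$
\mathrm{ADD}_\nu^a(\mathcal S_A^r)=\frac{P_\nu F_a(r)}{P_\nu1(r)},\qquad\mathrm{ADD}^a_\infty(\mathcal S_A^r)=\int F_a\,dQ_A.
$$
Also, $F_a(x)=\mathbb E_0\int_0^{\mathcal S^x_A}e_a(R^x_t)\,dt$, where $e_a(x)\triangleq\mathbb P_0(\mathcal S_A^x>a)$ is positive and nonincreasing on $[0,A)$. So $\mathcal D_1F_a=-e_a$ and $F_a(A)=0$. In particular, $F_0=g(A)-g$.

By (2.2), $-F_a'(x)/g'(x)$ is the average of $e_a$ over $[0,x]$ with weight $e^{-1/y}$. Consequently,
$$
-F_a'/g'\ \text{ is positive and nonincreasing},\tag{2.8}
$$
and $\mathcal D_0F_a=-e_a-2xF_a'$ is bounded.

The last tool is the switching argument of Karlin and McGregor (1959).

**Lemma 2.1.** *Let $\mathsf P_t$ be the semigroup of either diffusion, killed at $A\le\infty$. Let $f$ be bounded and strictly monotone, and let $h$ be bounded and positive. Then $\mathsf P_t(fh)/\mathsf P_th$ is strictly monotone on $[0,A)$, in the same direction as $f$.*

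*Proof.* Run independent copies $Y,Y'$ from $x<x'$. Then
$$
\mathsf P_t(fh)(x)\,\mathsf P_th(x')-\mathsf P_th(x)\,\mathsf P_t(fh)(x')=\mathbb E\big[h(Y_t)h(Y_t')\{f(Y_t)-f(Y'_t)\};\text{ both survive}\big].
$$
Exchanging the copies at their first meeting shows that paths which meet contribute zero. The other paths have positive probability and satisfy $Y_t<Y_t'$. ∎

Thus $\mathrm{ADD}^a_\nu(\mathcal S_A^r)$ decreases strictly in $r$. Moreover, $\mathrm{ADD}_{\nu+s}(\mathcal S_A^0)$ is a weighted average of the values $\mathrm{ADD}_\nu(\mathcal S_A^x)$, $x\in[0,A)$. Therefore
$$
\mathrm{ADD}_\nu(\mathcal S_A^0)\ \text{ is nonincreasing in }\nu.\tag{2.9}
$$

## 3. The Main Result

The plan is to bound the excess delay, as a function of the headstart, from below by a shifted multiple of an eigenfunction that touches it at $r$. The sign of that eigenfunction at $r$ then tells us which way the delay moves in time.

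Call $\lambda>0$ *admissible for $A$* if $\chi_\lambda>0$ on $[0,A]$ and $g'/\chi_\lambda$ is nonincreasing there. By (2.7), **$\lambda=1/4$ is admissible for every $A$**.

**Lemma 3.1.** *Let $\lambda$ be admissible for $A$. Fix $a\ge0$, $t_0\ge0$ and $r\in(0,A)$. Put $c=\mathrm{ADD}^a_{t_0}(\mathcal S_A^r)$ and $u(t,x)=P_t(F_a-c)(x)$. Then there is $\kappa>0$ such that*
$$
u(t_0,x)\ge\kappa\{\psi_\lambda(x)-\psi_\lambda(r)\},\qquad x\in[0,A),\tag{3.1}
$$
*with equality at $x=r$.*

Step 3 below is a pathwise form of the classical principle that a one-dimensional parabolic equation creates no new sign changes (Karlin, 1968; Angenent, 1988). We apply it to the derivative in the headstart, which by (2.1) solves the post-change equation.

*Proof.* Let $q(x)\triangleq u_x(t_0,x)/\psi_\lambda'(x)$. We show that $q^+$ is nonincreasing on $(0,A)$. For $t_0=0$ this follows from (2.8) and admissibility, so let $t_0>0$ in Steps 1–3.

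*Step 1: bounds on $u_x$.* By parabolic regularity, $u$ is smooth on $[0,t_0]\times(0,A]$ except at the corner $(0,A)$. It solves $u_t=\mathcal D_0u$, and $u(t,A)=0$ for $t>0$. Since $F_a(A)=0$, Dynkin's formula gives
$$
u_t=P_t\mathcal D_0F_a+c\,\varphi,
$$
where $\varphi(\cdot,x)\ge0$ is the $\mathbb P_\infty$-density of $\mathcal S_A^x$. For $x\le y<A$ and $t\le t_0$, the strong Markov property at level $y$ gives $\varphi(t,x)\le\max_{s\le t_0}\varphi(s,y)<\infty$.

By (2.2), $u_x(t,x)$ is an average of $u_t(t,\cdot)$ over $(0,x)$. Hence $u_x$ is bounded below. It is also bounded above on $[0,t_0]\times(0,y]$ for each $y<A$.

*Step 2: the sign at the threshold.* We have $u(t_0,r)=0$, so Lemma 2.1 gives $u(t_0,\cdot)<0$ on $(r,A)$. Let $0<t\le t_0$. Since $u(t_0,\cdot)=P_{t_0-t}u(t,\cdot)$, the function $u(t,\cdot)$ is negative somewhere. By Lemma 2.1, it stays negative from that point up to $A$. Therefore $u_x(t,A)\ge0$.

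*Step 3: monotonicity of $q^+$.* Let $0<x_1<x_2<A$ and $q(x_2)>b>0$. We claim that $q(x_1)>b$. Put
$$
v(t,x)\triangleq u_x(t,x)+b\lambda e^{\lambda(t_0-t)}\chi_\lambda(x).
$$
By (2.1), $v_t=\mathcal D_1v$. By Steps 1 and 2, $v$ is bounded below and $v(t,A)>0$ for $0<t\le t_0$. By (2.8) and admissibility, $v(0,\cdot)/\chi_\lambda$ is nondecreasing. Finally, $v(t_0,\cdot)=\psi_\lambda'\,(q-b)$, so $v(t_0,x_2)<0$.

Run the post-change diffusion $Y$ from $x_2$, and stop $M_s\triangleq v(t_0-s,Y_s)$ when it reaches zero or when $s=t_0$. Almost surely this happens before $Y$ reaches $A$. The stopped process is a bounded martingale with negative mean. So, with positive probability, it is negative throughout $[0,t_0]$. Hence there is a continuous path $y:[0,t_0]\to(0,A)$ such that
$$
y(0)=x_2,\qquad v(t_0-s,y(s))<0\quad(0\le s\le t_0).
$$
In particular, $v(0,x)<0$ for all $x\le y(t_0)$.

Now run $Y$ from $x_1$, and stop $M$ when $Y_s=y(s)$ or when $s=t_0$. By Step 1 this is again a bounded martingale. Its final value is negative in both cases. Thus $v(t_0,x_1)<0$, which proves the claim.

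*Step 4: conclusion.* Since $u(t_0,r)=0$ and $u(t_0,\cdot)<0$ on $(r,A)$, the function $q$ is positive somewhere in $(r,A)$. So $\kappa\triangleq q(r)>0$, with $q\ge\kappa$ on $(0,r)$ and $q\le\kappa$ on $(r,A)$. The derivative of $u(t_0,\cdot)-\kappa\psi_\lambda$ is $\psi_\lambda'\,(q-\kappa)$. Hence that function is minimal at $r$, which is (3.1). ∎

**Lemma 3.2.** *If $\lambda$ is admissible for $A$ and $\zeta(\lambda)\le r<A$, then $\mathrm{ADD}^a_\nu(\mathcal S_A^r)$ is nondecreasing in $\nu$ for every $a\ge0$.*

*Proof.* Fix $t_0>0$. At the interior minimum $r$ of $u(t_0,\cdot)-\kappa\psi_\lambda$, applying $\mathcal D_0$ gives a nonnegative number. Hence
$$
P_{t_0}1(r)\,\frac{\partial}{\partial\nu}\mathrm{ADD}_\nu^a(\mathcal S^r_A)\Big|_{\nu=t_0}=u_t(t_0,r)=\mathcal D_0u(t_0,r)\ge-\kappa\lambda\psi_\lambda(r).
$$
The right-hand side is nonnegative, because $\psi_\lambda$ decreases on $[0,A]$ and vanishes at $\zeta(\lambda)$. ∎

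The converse direction comes from the second term of the series (2.3).

**Lemma 3.3.** *There is $C=C(a,A)>0$ such that, for each $r\in(0,A)$ and as $\nu\to\infty$,*
$$
\mathrm{ADD}^a_\nu(\mathcal S_A^r)-\mathrm{ADD}^a_\infty(\mathcal S_A^r)=\Big\{C\,\frac{\psi_{\lambda_2}(r)}{\psi_{\lambda_1}(r)}+o(1)\Big\}e^{-(\lambda_2-\lambda_1)\nu}.
$$

*Proof.* The function $G=F_a-\int F_a\,dQ_A$ is orthogonal to $\psi_{\lambda_1}$. It changes sign once, from plus to minus, at some point $x_*$. The ratio $w=\psi_{\lambda_2}/\psi_{\lambda_1}$ is strictly decreasing, so
$$
\langle G,\psi_{\lambda_2}\rangle=\big\langle G,\{w-w(x_*)\}\psi_{\lambda_1}\big\rangle>0.
$$
Now apply (2.3) to $P_\nu G(r)/P_\nu1(r)$. ∎

It remains to compare the two eigenvalues that enter Lemmas 3.2 and 3.3.

**Lemma 3.4.** *(a) For every $A$, $\lambda_2(A)>1/4$. For $A>\tilde r$, $\lambda_2(A)\le\frac14+\pi^2/\log^2(A/\tilde r)$.*

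*(b) There is a constant $C_0$ such that $\frac14+\pi^2/(\log A+C_0)^2$ is admissible for $A$ whenever $A$ is large enough.*

*Proof.* (a) Suppose $\lambda_2\le1/4$. Then $\rho(A)\ge\tilde r$, and Sturm's comparison theorem gives $\psi$ a second zero in $(\rho(A),A]$. This is impossible. Hence $\lambda_2>1/4$ and $\rho(A)<\tilde r$.

So $\psi_{\lambda_2}$ has no zero in $(\tilde r,A)$. On this interval $1/x>1/(4x^2)$. Comparing (2.5) with the equation for a sine function gives $\sqrt{\lambda_2-1/4}\,\log(A/\tilde r)\le\pi$.

(b) Let $\lambda=\frac14+p^2$ and $\eta=-x\chi'_\lambda/\chi_\lambda$. We need $\chi_\lambda>0$ and $\eta\le\eta_{1,2}$ on $(0,A]$. Choose $x_0$ with $\eta_{1,2}(x_0)\ge3/4$.

For $p=0$, we have $-\chi_\lambda'/\chi_\lambda<-g''/g'$ on $[0,x_0]$; at zero this reads $\frac14<2$. We also have $\eta(x_0)=\eta_{1/2,1/2}(x_0)<\frac12$. By (2.2), $\chi_\lambda'$ is jointly continuous in $(\lambda,x)$ up to $x=0$. So there is $b>0$ such that, for all small $p$, both requirements hold on $(0,x_0]$ and $\eta(x_0)\le\frac12-b$.

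As long as $\chi_\lambda$ stays positive, (2.2) gives $\eta\ge0$. With $s=\log x$, we then have
$$
\eta_s=(\eta-\tfrac12)^2+p^2-\eta/x\le(\eta-\tfrac12)^2+p^2.
$$
Integrating from $x_0$ yields
$$
\arctan\frac{\eta(x)-1/2}{p}\le-\frac\pi2+\frac pb+p\log\frac x{x_0}.
$$
If $p\,\{\log(A/x_0)+1/b+4\}\le\pi$, the right-hand side is at most $\pi/2-4p\le\arctan(1/(4p))$ for $x\le A$. Then $\eta\le3/4\le\eta_{1,2}$ on $[x_0,A]$. In particular $\eta$ stays finite, so $\chi_\lambda$ does not vanish. Take $C_0=4+1/b-\log x_0$. ∎

We can now state the main result.

**Theorem 3.1.**

*(i) If $\tilde r\le r<A$, then $\mathrm{ADD}^a_\nu(\mathcal S^r_A)$ is strictly increasing in $\nu\in[0,\infty)$ for every $a\ge0$.*

*(ii) If $0\le r<\rho(A)$, then $\mathrm{SADD}(\mathcal S_A^r)>\mathrm{ADD}_\infty(\mathcal S_A^r)$.*

*(iii) We have $\rho(A)<\tilde r$ for every $A$. As $A\to\infty$,*
$$
\rho(A)=\tilde r-\frac{K_0}{\log^2A}+O\Big(\frac1{\log^3A}\Big),\qquad K_0\triangleq\frac{\pi^2e^{1/\tilde r}}{\psi'(\tilde r)^2}\int_0^{\tilde r}\mathfrak m\,\psi^2\,dx.
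$$
*Moreover, there is a constant $C_1$ such that, for all large $A$, the conclusion of (i) holds whenever $\rho(A)+C_1/\log^3A\le r<A$.*

*Proof.* (i) Lemma 3.2 with $\lambda=1/4$ shows that the function is nondecreasing. It is analytic in $\nu>0$ by (2.3). It is nonconstant by Lemma 3.3, since $r>\rho(A)$. Hence it is strictly increasing.

(ii) For $0<r<\rho(A)$, we have $\psi_{\lambda_2}(r)>0$, and Lemma 3.3 applies. The case $r=0$ follows by monotonicity in the headstart.

(iii) The first claim was shown in the proof of Lemma 3.4(a). Let $\lambda_A$ be the admissible value in Lemma 3.4(b). By Lemma 3.2, the delay is nondecreasing for $r\ge\zeta(\lambda_A)$, so (ii) forces $\rho(A)\le\zeta(\lambda_A)$. Together with Lemma 3.4(a), this gives
$$
\zeta\Big(\frac14+\frac{\pi^2}{\log^2(A/\tilde r)}\Big)\le\rho(A)\le\zeta\Big(\frac14+\frac{\pi^2}{(\log A+C_0)^2}\Big).
$$
The function $\zeta$ is smooth by the implicit function theorem. Differentiating (2.4) in $\lambda'$ at $\lambda'=\lambda=1/4$, with $x=\tilde r$, gives $\zeta'(1/4)=-K_0/\pi^2$. So both bounds have the stated expansion, and $\zeta(\lambda_A)-\rho(A)=O(\log^{-3}A)$. Strict monotonicity follows as in (i). ∎

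Theorem 3.1 proves the equivalence of statements 1–3 of the Introduction. Part (i) shows that 1 implies 2, and 2 clearly implies 3. If $r<\tilde r$, then $r<\rho(A)$ for large $A$, and 3 fails by (ii).

The theorem also shows that, for large $A$, both cut-offs of Moustakides et al. (2011) lie within $O(\log^{-3}A)$ of the node $\rho(A)$. Their approach to $\tilde r$ is only logarithmic, so the limit is hard to see in computations at moderate thresholds.

## 4. A Performance Study

We first find the worst change-point for each fixed headstart as the threshold grows. Put
$$
\Phi(\nu,r)\triangleq1-\mathbb E_\infty[g(R_\nu^r)],\qquad k(x)\triangleq-\mathcal D_0g(x)=2xg'(x)-1=1-\frac{2g(x)}x.
$$
Since $k'=2h_{2,2}>0$, the function $k$ increases from $-1$ to $1$. Let $r_0\approx1.639$ be its zero.

**Theorem 4.1.** *Fix $r\ge0$. Then $\Phi(\nu,r)\to0$ as $\nu\to\infty$, and*
$$
\lim_{A\to\infty}\ \sup_{\nu\ge0}\big|\mathrm{ADD}_\nu(\mathcal S_A^r)-\mathrm{ADD}_\infty(\mathcal S_A^r)-\Phi(\nu,r)\big|=0.\tag{4.1}
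$$
*The function $\Phi(\cdot,r)$ is:*

*(a) strictly decreasing if $r\le r_0$;*

*(b) strictly increasing up to a point $\nu^*(r)$, and strictly decreasing after it, if $r_0<r<\tilde r$;*

*(c) strictly increasing if $r\ge\tilde r$.*

*Here $\nu^*$ is an increasing bijection from $(r_0,\tilde r)$ onto $(0,\infty)$. In case (b), the worst change-points of $\mathcal S_A^r$ converge to $\nu^*(r)$ as $A\to\infty$.*

*Proof.* *Step 1: the limit.* By time reversal, $R_\nu^0$ has the $\mathbb P_\infty$-law of $\int_0^\nu\Lambda_s\,ds$. This integral increases to a variable with density $\mathfrak m$ (Pollak and Siegmund, 1985; Dufresne, 1990). So $\mathbb E_\infty g(R^0_\nu)\to1$. The function $g$ is subadditive and $g(x)\le\sqrt x$, so
$$
0\le\mathbb E_\infty[g(R^r_\nu)-g(R_\nu^0)]\le\sqrt r\,\mathbb E_\infty[\Lambda_\nu^{1/2}]=\sqrt r\,e^{-\nu/4}.
$$
Hence $\Phi(\nu,r)\to0$.

Let $G_A(\nu,r)\triangleq\mathbb E_\infty[g(R^r_\nu)\mid\mathcal S_A^r>\nu]$. Then $\mathrm{ADD}_\nu-\mathrm{ADD}_\infty=\int g\,dQ_A-G_A(\nu,r)$. We have $0\le\psi_{\lambda_1}\le1$ on $[0,A]$, and $\psi_{\lambda_1}\to1$ pointwise as $A\to\infty$. So dominated convergence gives
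$$
\int g\,dQ_A\to1.\tag{4.2}
$$
Fix $t_1>0$. For $\nu\le t_1$, we have $\mathbb E_\infty[g(R^r_\nu)^2]\le r+t_1$, and Doob's inequality gives $\mathbb P_\infty(\mathcal S_A^r\le\nu)\le(r+t_1)/A$. Therefore $G_A(\cdot,r)\to1-\Phi(\cdot,r)$ uniformly on $[0,t_1]$.

For $\nu\ge t_1$, put $r'=\max(r,\tilde r)$. Then (2.9), Lemma 2.1 and Theorem 3.1(i) give
$$
G_A(t_1,0)\le G_A(\nu,r)\le G_A(t_1,r').
$$
Both bounds tend to $1$ when $A\to\infty$ and then $t_1\to\infty$. This proves (4.1).

*Step 2: at most one turning point.* Let $U^\theta_t$ denote the unkilled semigroups. Since $\partial R_t^x/\partial x=\Lambda_t$ is the likelihood ratio, $(U_t^0f)'=U_t^1f'$ whenever $f'$ is bounded.

Put $H(t,x)\triangleq\Phi_t(t,x)=U^0_tk(x)$, so that $H_t=U^0_t\mathcal D_0k$. By (2.2), $k$ and $\mathcal D_0k$ have zero mean under $\mathfrak m$. By stationarity, so do $H(t,\cdot)$ and $H_t(t,\cdot)$. Also $H_x=U_t^1k'>0$. Thus $H(t,\cdot)$ has a unique zero $z(t)>0$, and $z(0)=r_0$.

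The differential equation for $h_{2,2}$ gives $\mathcal D_1k'=(3\eta_{2,2}-4)k'$. By Lemma 2.1,
$$
\frac{H_{tx}}{H_x}=\frac{U_t^1\big((3\eta_{2,2}-4)k'\big)}{U_t^1k'}
$$
is strictly increasing in $x$. Let $\beta$ be its value at $z(t)$. Then $H_t-\beta H$ has a strict global minimum at $z(t)$ and has zero mean. So $H_t(t,z(t))<0$, and hence $z'=-H_t/H_x>0$.

*Step 3: $z(t)\to\tilde r$.* By Theorem 3.1(i) and (4.1), $H(t,\tilde r)\ge0$ for all $t$. So $z\le\tilde r$. Suppose that $z(t)\le r<\tilde r$ for all $t$. Then $H\ge0$ for $x\ge r$. Stopping at level $r$ and using $k\ge-1$ gives $H(t,x)\ge-\mathbb P_\infty(\mathcal S^0_r>t)$ for $x\le r$. Since $H(t,\cdot)$ has zero mean, (2.3) yields
$$
\int_0^\infty|H(t,x)|\,\mathfrak m(x)\,dx\le2\,\mathbb P_\infty(\mathcal S_r^0>t)=O(e^{-\lambda_1(r)t}).\tag{4.3}
$$
Since $r<\tilde r$, we can choose $\lambda\in(1/4,\lambda_1(r))$. By (2.5), $\psi_\lambda$ oscillates, so $\chi_\lambda$ has a first zero $B$. On $[0,B]$ we have $k'\ge k'(B)\chi_\lambda$. Killing the post-change diffusion at $B$ gives
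$$
H_x(t,x)\ge k'(B)\,e^{-\lambda t}\chi_\lambda(x),\qquad x\le B.
$$
So $H(t,B)-H(t,B/2)$ is at least a positive constant times $e^{-\lambda t}$. Since $H(t,\cdot)$ is increasing, the same is true of the integral in (4.3). This is a contradiction.

Thus $z$ is an increasing bijection from $[0,\infty)$ onto $[r_0,\tilde r)$, and $\Phi_t(t,r)$ has the sign of $r-z(t)$. This gives (a)–(c) with $\nu^*=z^{-1}$. The last assertion follows from (4.1). ∎

We turn to minimaxity. We use the following known result. Among all possibly randomized $T$ with $\mathbb E_\infty[T]=\gamma$, the integral $\int_0^\infty\mathbb E_\nu[(T-\nu)^+]\,d\nu$ is minimized by $\mathcal S^0_\gamma$. See Shiryaev (1963), Feinberg and Shiryaev (2006), and, for the randomized form, Polunchenko (2017, Section 2).

**Theorem 4.2.** *If $r\ge\tilde r$, then for every $\gamma>0$,*
$$
0\le\mathrm{SADD}(\mathcal S^r_{\gamma+r})-V(\gamma)\le\log(1+r/\gamma).\tag{4.4}
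$$
*If $0\le r<\tilde r$, then*
$$
\lim_{\gamma\to\infty}\big\{\mathrm{SADD}(\mathcal S^r_{\gamma+r})-V(\gamma)\big\}=\max_{\nu\ge0}\Phi(\nu,r)>0.
$$

*Proof.* Write $d(A)\triangleq g(A)-\int g\,dQ_A$ for the common value of $\mathrm{ADD}_\infty(\mathcal S^r_A)$. If $\mathbb E_\infty[T]=\gamma$, then the quoted result and (2.9) give
$$
\gamma\,\mathrm{SADD}(T)\ge\int_0^\infty\mathbb E_\nu[(T-\nu)^+]\,d\nu\ge\int_0^\infty\mathrm{ADD}_\nu(\mathcal S^0_\gamma)\,\mathbb P_\infty(\mathcal S^0_\gamma>\nu)\,d\nu\ge\gamma\,d(\gamma).
$$
So $V(\gamma)\ge d(\gamma)$.

For $r\ge\tilde r$, Theorem 3.1(i) gives $\mathrm{SADD}(\mathcal S^r_{\gamma+r})=d(\gamma+r)$. Since $Q_A$ increases stochastically with $A$ and $g'(x)<1/x$,
$$
d(\gamma+r)-d(\gamma)\le g(\gamma+r)-g(\gamma)\le\log(1+r/\gamma).
$$
This proves (4.4).

Taking $r=\tilde r$ shows that $V(\gamma)=d(\gamma)+o(1)$. By (4.2), $d(\gamma+r)-d(\gamma)\to0$ for every fixed $r$. The second claim now follows from Theorem 4.1. ∎

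This completes the proof of the equivalence in the Introduction. For general $\mu$, the bound (4.4) is $(2/\mu^2)\log(1+r/\gamma)$. For example, take $A=10^3$, and $\mu=0.5$ or $1.5$, as in Polunchenko (2016). The critical headstarts are about $40.96$ and $4.55$. The resulting procedures are within $0.335$ and $0.0041$ time units, respectively, of the minimax risk.

The headstart proposed by Banerjee and Moustakides (2017) solves $g(r)=1$, so $r\approx2.2998$. It lies in $(r_0,\tilde r)$. It makes $\Phi(0,r)=\Phi(\infty,r)=0$, but $\Phi(\nu,r)>0$ for all $0<\nu<\infty$. Equalizing the earliest and latest change-points therefore misses the worst one.

Lemma 3.1 also applies to random headstarts. Let $\Pi$ be a nondegenerate distribution on $[0,A)$ with mean $\bar r$. Let $\mathcal S^\Pi_A$ use a headstart drawn from $\Pi$, independently of $X$. Define $r_\Pi$ by $\psi(r_\Pi)=\int\psi\,d\Pi$. Since $\psi$ is strictly decreasing and strictly convex, $0<r_\Pi<\bar r$.

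**Theorem 4.3.** *Let $A>0$ and $r_\Pi<r\le\bar r$. Then*
$$
\mathrm{ADD}^a_\nu(\mathcal S_A^r)<\mathrm{ADD}_\nu^a(\mathcal S_A^\Pi)\qquad\text{for all }a\ge0,\ 0\le\nu<\infty,
$$
*and*
$$
\mathbb E_\infty[\min(\mathcal S_A^r,t)]\ge\mathbb E_\infty[\min(\mathcal S_A^\Pi,t)]\qquad\text{for all }t>0.
$$
*The ARL of $\mathcal S_A^r$ exceeds that of $\mathcal S_A^\Pi$ by $\bar r-r$.*

*Proof.* Integrate (3.1), with $\lambda=1/4$ and $t_0=\nu$, against $\Pi$:
$$
\mathbb P_\infty(\mathcal S_A^\Pi>\nu)\big\{\mathrm{ADD}^a_\nu(\mathcal S_A^\Pi)-\mathrm{ADD}^a_\nu(\mathcal S_A^r)\big\}\ge\kappa\{\psi(r_\Pi)-\psi(r)\}>0.
$$
Next, $N(x)\triangleq\mathbb E_\infty[\min(\mathcal S_A^x,t)]$ solves $\mathcal D_0N=P_t1-1$. By (2.2), $N'$ is bounded and nonpositive. By (2.1), $\mathcal D_1N'=\partial_xP_t1\le0$, and this is bounded near zero as in Step 1 of Lemma 3.1. So (2.2) gives $N''\le0$. Hence $N(r)\ge N(\bar r)\ge\int N\,d\Pi$.

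The last claim follows from $\mathbb E_\infty[\mathcal S^x_A]=A-x$. ∎

For $\Pi=Q_A$, the procedure $\mathcal S^\Pi_A$ is the SRP procedure. Its ARL is $1/\lambda_1(A)$, so $\bar r=A-1/\lambda_1(A)$. Thus, for every $A$, the GSR procedure with headstart $A-1/\lambda_1(A)$ has the same ARL as the SRP procedure. At every finite change-point it has a strictly smaller mean delay, and a smaller delay in the increasing convex order. This proves, for Brownian motion and at every ARL, the uniform improvement that Moustakides et al. (2011) observed numerically in discrete time.

## 5. Conclusion

The level $\tilde A/\mu^2$, at which the pre-change distribution of the GSR stopping time acquires its exceptional term, is also the procedure's critical headstart. From this headstart on, later changes are slower to detect at every threshold, and the procedure is within $O(1/\gamma)$ of the minimax risk. Below it, the worst change-point is finite for large thresholds, and the excess risk does not vanish. The same comparison with an eigenfunction shows that a random headstart is always improved by using its mean.

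Two limits of these results should be noted. For a given finite threshold we have bracketed the cut-off headstart, but have not found it exactly. The proofs also rely on the identity (2.1), so they do not settle the corresponding questions in discrete time.

## References

Angenent, S. (1988). The zero set of a solution of a parabolic equation, *Journal für die reine und angewandte Mathematik* 390: 79–96.

Banerjee, T. and Moustakides, G. V. (2017). Minimax optimality of Shiryaev–Roberts procedure for quickest drift change detection of a Brownian motion, *Sequential Analysis* 36; arXiv:1610.02680.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding, *Scandinavian Actuarial Journal* 1990: 39–79.

Feinberg, E. A. and Shiryaev, A. N. (2006). Quickest detection of drift change for Brownian motion in generalized Bayesian and minimax settings, *Statistics & Decisions* 24: 445–470.

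Karlin, S. (1968). *Total Positivity*, Vol. I, Stanford: Stanford University Press.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities, *Pacific Journal of Mathematics* 9: 1141–1164.

Li, K. and Polunchenko, A. S. (2020). On the convergence rate of the quasi- to stationary distribution for the Shiryaev–Roberts diffusion, *Sequential Analysis* 39; arXiv:1907.02676.

Linetsky, V. (2004). Spectral expansions for Asian (average price) options, *Operations Research* 52: 856–867.

Moustakides, G. V., Polunchenko, A. S., and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures, *Statistica Sinica* 21: 571–596.

Pollak, M. (1985). Optimal detection of a change in distribution, *Annals of Statistics* 13: 206–227.

Pollak, M. and Siegmund, D. (1985). A diffusion process and its applications to detecting a change in the drift of Brownian motion, *Biometrika* 72: 267–280.

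Polunchenko, A. S. (2016). Exact distribution of the Generalized Shiryaev–Roberts stopping time under the minimax Brownian motion setup, *Sequential Analysis* 35; arXiv:1601.04262.

Polunchenko, A. S. (2017). Asymptotic near-minimaxity of the randomized Shiryaev–Roberts–Pollak change-point detection procedure in continuous time, *Theory of Probability and Its Applications* 62; arXiv:1607.03294.

Polunchenko, A. S. and Tartakovsky, A. G. (2010). On optimality of the Shiryaev–Roberts procedure for detecting a change in distribution, *Annals of Statistics* 38: 3445–3457.

Roberts, S. W. (1966). A comparison of some control chart procedures, *Technometrics* 8: 411–430.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*, New York: Springer.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems, *Theory of Probability and Its Applications* 8: 22–46.

Tajer, A. (2026). Pollak's minimax quickest change detection: Non-asymptotic optimality, arXiv:2608.29491.

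Tartakovsky, A. G., Nikiforov, I., and Basseville, M. (2014). *Sequential Analysis: Hypothesis Testing and Changepoint Detection*, Boca Raton: CRC Press.

Tartakovsky, A. G., Pollak, M., and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the Generalized Shiryaev–Roberts changepoint detection procedures, *Theory of Probability and Its Applications* 56: 457–484.
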